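# SECOND-ORDER TESTS ALONG LINES FOR HESSIAN INEQUALITIES AND FOR PSEUDOCONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ginchev and Ivanov showed that convexity can be recognized from upper Dini derivatives, with no continuity assumed across lines. We determine all closed, degenerate elliptic, orthogonally invariant constraints on the Hessian in $\mathbb R^n$, $n\ge2$, for which such a test is valid for radially Hölder functions on open sets. This class contains every function with finite directional derivatives. The test characterizes the viscosity subsolutions if and only if an explicit series converges. Otherwise it is passed by a function that is unbounded above near a point. In particular, it is valid for the $m$-Hessian cones with $m\ge2$ and fails for the Laplacian. We also prove a criterion of Crouzeix–Ferland type that is necessary and sufficient for the pseudoconvexity of a radially Hölder function on a radially open convex subset of any real linear space.

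*2020 Mathematics Subject Classification.* 26B25, 26B05, 35D40, 35J70, 49J52.

*Key words and phrases.* Second-order Dini derivatives, automatic semicontinuity, viscosity subsolutions, pseudoconvex functions.

## 1. Introduction

Throughout, $\mathbf E$ is a real linear space and $f\colon X\to\mathbb R$ is a finite function. The set $X\subset\mathbf E$ is *radially open*, that is, it meets every line in an open subset of that line. As in [7], the upper Dini derivatives are

$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)}t,\qquad f''_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)-tf'_+(x;u)}{t^2/2},$$

the second being defined when the first is finite.

We call $f$ *radially Hölder* if for each $x\in X$ and $u\in\mathbf E$ there is $\alpha>0$ with $f(x+tu)-f(x)=O(t^\alpha)$ as $t\downarrow0$. No uniformity in $x$ or $u$ is required. Such a function is continuous on lines, but already in the plane it need not be locally bounded.

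Now let $\mathbf E=\mathbb R^n$. We write $\mathbb S^n$ for the symmetric matrices, $\lambda_1\le\dots\le\lambda_n$ for their eigenvalues, $B(x,r)$ for open balls, $B_r=B(0,r)$, and $|Z|$ for the Lebesgue measure of a set $Z$. A pair $(p,A)\in\mathbb R^n\times\mathbb S^n$ is an *upper Dini jet* of $f$ at $x$ if for every $u$

$$f'_+(x;u)\le\langle p,u\rangle,\quad\text{and in case of equality}\quad f''_+(x;u)\le\langle Au,u\rangle .$$

Equivalently,

$$\limsup_{t\downarrow0}t^{-2}\big(f(x+tu)-f(x)-t\langle p,u\rangle\big)\le\tfrac12\langle Au,u\rangle\quad\text{for every }u.\tag{1.1}$$

A *Dirichlet set* (Harvey, Lawson [8]) is a nonempty closed set $F\subset\mathbb S^n$ such that $A\in F$ and $A'\ge A$ imply $A'\in F$. A function $f$ on an open set is *$F$-subharmonic* if it is upper semicontinuous (u.s.c.) and $\nabla^2\psi(x)\in F$ whenever $\psi\in C^2$ and $f-\psi$ has a local maximum at $x$. This is the viscosity meaning [3] of $\nabla^2f\in F$. The corresponding test along lines is

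$(D_F)$  $A\in F$ for every upper Dini jet $(p,A)$ of $f$ at every point of $X$.

When $F$ is the positive semidefinite cone, the $F$-subharmonic functions are the locally convex ones, and the conditions of Ginchev, Ivanov [7, Theorem 2.1] imply $(D_F)$. Their paper stresses that convexity can be tested without any topology on $\mathbf E$. We ask which other second-order conditions share this property.

An u.s.c. function satisfying $(D_F)$ is clearly $F$-subharmonic. The question is therefore whether the test itself produces semicontinuity. For the Laplace equation it does not, and classical theorems such as Tolstov's [17] assume boundedness.

Theorem 2.1 answers the question for all orthogonally invariant Dirichlet sets, within the radially Hölder functions. The sets need not be convex or conical. Theorem 3.1 treats pseudoconvexity in the same class of functions. It extends the criteria of Crouzeix [4] and Crouzeix, Ferland [5], and it dispenses with the assumption $f'_+(x;u)+f'_+(x;-u)\ge0$ made in [7].

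## 2. Second-order characterization of $F$-subharmonic functions

Let $n\ge2$ and let $F$ be an *invariant* Dirichlet set, meaning that $O^TAO\in F$ for all $A\in F$ and all orthogonal $O$. For $C>0$ and $k=0,1,\dots$ put

$$\theta_k(C)=\sup\big\{1/\tau\ :\ \tau\ge1,\ \ 2^k\operatorname{diag}(-C,1,\dots,1,\tau)\in F\big\},\qquad\sup\emptyset=0.$$

The entry $1$ occurs $n-2$ times. Since $F$ is closed, a positive supremum is attained.

**Theorem 2.1.** *For an invariant Dirichlet set $F\subset\mathbb S^n$, $n\ge2$, the following are equivalent.*

(i) *Every radially Hölder function on an open subset of $\mathbb R^n$ that satisfies $(D_F)$ is u.s.c.*

(ii) *There are $\eta,K>0$ such that, for every $F$-subharmonic $f$ and every closed ball $\bar B(y,r)$ in its domain,*
$$\big|\{x\in B(y,r): f(x)\ge f(y)-Kr^2\}\big|\ge\eta|B_r|.$$

(iii) *$\sum_k\theta_k(C)<\infty$ for some $C>0$.*

*If these hold, a radially Hölder function on an open set is $F$-subharmonic if and only if it satisfies $(D_F)$.*

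*If they fail, $(D_F)$ is satisfied by a function that has finite one-sided directional derivatives of first and second order everywhere, but is unbounded above near a point of its domain.*

We need three lemmas. Put $\omega_k(r)=kr^{1/k}$ for $k\ge1$.

**Lemma 2.1.** *Let $f$ be radially Hölder on an open set $X\subset\mathbb R^n$. Let $0<\eta\le1$ and let $\omega(r)\to0$ as $r\downarrow0$. Suppose that*
$$\big|\{x\in B(y,r):f(x)\ge f(y)-\omega(r)\}\big|\ge\eta|B_r|\tag{2.1}$$
*whenever $f$ is u.s.c. on a neighbourhood of $\bar B(y,r)\subset X$. Then $f$ is u.s.c. on $X$.*

**Proof.** Being separately continuous, $f$ is Borel measurable. Fix $0<\delta<4^{-n}\eta$. Let $E_k$ consist of the points $x$ such that $B(x,1/k)\subset X$ and
$$\big|\{z\in B(x,r):|f(z)-f(x)|>\omega_k(r)\}\big|\le\delta|B_r|\quad\text{for }0<r\le1/k.\tag{2.2}$$
The sets $E_k$ increase, and they cover $X$. Indeed, for fixed $x$ and large $k$ the sets
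$$\{u\in B_1:|f(x+ru)-f(x)|\le\omega_k(r)\text{ for }0<r\le1/k\}$$
are measurable, since rational $r$ suffice, and they increase to $B_1$.

Let $x_j\in E_k$ converge to $x\in X$, and choose $l\ge k$ with $x\in E_l$. Fix $r\le1/l$. As $2\delta<1$, for large $j$ some point of $B(x,r)\cap B(x_j,r)$ lies outside both exceptional sets in (2.2). Hence $|f(x_j)-f(x)|\le\omega_k(r)+\omega_l(r)$. It follows that $f(x_j)\to f(x)$, and Fatou's lemma gives $x\in E_k$. Thus $E_k$ is closed in $X$ and $f|_{E_k}$ is continuous.

Let $S$ be the closure in $X$ of the set of points where $f$ is not u.s.c., and suppose $S\ne\emptyset$. By Baire's theorem there are $k$ and an open ball $B\subset X$ with $\emptyset\ne S\cap B\subset E_k$.

Let $x\in S\cap B$ and let $y\notin S$ be close to $x$. Choose a point $x'\in S$ nearest to $y$ and put $d=|y-x'|\le|y-x|$. Then $x'\in S\cap B$. Inequality (2.1) applies to $\bar B(y,d/2)$, which lies in $B(x',2d)$. Since $\eta|B_{d/2}|>\delta|B_{2d}|$, comparison with (2.2) gives
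$$f(y)\le f(x')+\omega_k(2d)+\omega(d/2).$$
The right side tends to $f(x)$ as $y\to x$. Together with the continuity of $f|_{S\cap B}$, this shows that $f$ is u.s.c. at every point of $B$. That contradicts $S\cap B\ne\emptyset$. □

In the next lemma the constraint may depend on the gradient. Let $G\subset\mathbb R^n\times\mathbb S^n$ be closed. Define $G$-subharmonic functions and Condition $(D_G)$ as before, requiring $(\nabla\psi(x),\nabla^2\psi(x))\in G$ and $(p,A)\in G$ respectively. We identify $F$ with $\mathbb R^n\times F$.

A *barrier of radius $r$ with constant $\Lambda\ge0$* is a function $\psi(z)=\Psi(|z|)$ of class $C^2(B_r)$ such that $\psi(0)=0$, $\nabla^2\psi>0$, $\Psi'(s)\to\infty$ as $s\uparrow r$, and
$$(\nabla\psi(z),A)\in G,\ \ A\le\nabla^2\psi(z)\quad\text{imply}\quad A\ge-\Lambda\nabla^2\psi(z).\tag{2.3}$$
For a barrier, $\psi\ge0$ and $\nabla\psi$ is a $C^1$ diffeomorphism of $B_r$ onto $\mathbb R^n$.

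**Lemma 2.2.** *Let $\psi$ be such a barrier and let $f$ be $G$-subharmonic near $\bar B_{2r}$. Then*
$$\big|\{x\in B_{2r}:f(x)\ge f(0)-\Psi(r/2)\}\big|\ge(1+\Lambda)^{-n}|B_{r/2}|.$$

**Proof.** Put $c=f(0)-\Psi(r/2)$ and
$$f_\varepsilon(x)=\max_{|w|\le2r}\Big(f(w)-\frac{|x-w|^2}{2\varepsilon}\Big).$$
On $\bar B_{2r}$ these functions are Lipschitz and semiconvex, and they decrease to $f$ as $\varepsilon\downarrow0$.

Fix $\varepsilon$. Choose $r'<r$ so that $\Psi'(r')$ exceeds the Lipschitz constant of $f_\varepsilon$. For $y\in\bar B_{r/2}$ the function $f_\varepsilon-\psi(\cdot-y)$ attains its maximum over $B(y,r)$, and all maximizers lie in $\bar B(y,r')$. Let $\Gamma\subset\bar B_{3r/2}$ be the compact set of all these maximizers, as $y$ varies. Comparison with the value at $0$ gives $f_\varepsilon\ge c$ on $\Gamma$.

For $x\in\Gamma$, a point $w$ realizing $f_\varepsilon(x)$ satisfies
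$$|x-w|^2\le2\varepsilon\big(\max\nolimits_{\bar B_{2r}}f-c\big).$$
We take $\varepsilon$ so small that this forces $|w|<2r$.

At points of $\Gamma$, the semiconvex function $f_\varepsilon$ is touched from above by functions with uniformly bounded Hessians. Hence it is differentiable there, and
$$|f_\varepsilon(x+h)-f_\varepsilon(x)-\langle\nabla f_\varepsilon(x),h\rangle|\le N|h|^2$$
for small $h$, uniformly in $x\in\Gamma$. Comparing these expansions at two points shows that $\nabla f_\varepsilon|_\Gamma$ is Lipschitz. Therefore
$$Y(x)=x-(\nabla\psi)^{-1}(\nabla f_\varepsilon(x))$$
is a Lipschitz map of $\Gamma$ onto $\bar B_{r/2}$.

By Alexandrov's theorem [14, Theorem 13.51], at almost every $x\in\Gamma$ the function $f_\varepsilon$ has a second-order expansion with coefficients $(p,A)$, and $A$ is the derivative of $\nabla f_\varepsilon$ relative to its domain. For the corresponding $w$ and small $h$,
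$$f(w+h)-f(w)\le f_\varepsilon(x+h)-f_\varepsilon(x).$$
Thus $(p,A+\sigma I)\in G$ for all $\sigma>0$, and so $(p,A)\in G$. Maximality gives $A\le H:=\nabla^2\psi(x-Y(x))$. By (2.3), the eigenvalues of $DY(x)=I-H^{-1}A$ lie in $[0,1+\Lambda]$. The area formula yields
$$|B_{r/2}|\le(1+\Lambda)^n|\Gamma|\le(1+\Lambda)^n\big|B_{2r}\cap\{f_\varepsilon\ge c\}\big|.$$
Let $\varepsilon\downarrow0$. □

**Lemma 2.3.** *Let $F$ be an invariant Dirichlet set for which* (iii) *fails. Let $\varphi$ be smooth near a compact set $Z$. Assume that at each point of $Z$ we have $\nabla\varphi\ne0$, and $\nabla^2\varphi$ is positive definite on some $(n-2)$-dimensional subspace of $(\nabla\varphi)^\perp$.*

*Then for every $L>0$ there is a convex piecewise quadratic function $\chi$, defined on an open interval containing $\varphi(Z)\cup\{0\}$, such that $\chi(0)=0$, all slopes of $\chi$ are at least $L$, and $\chi\circ\varphi$ satisfies $(D_F)$ in the interior of $Z$.*

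**Proof.** By compactness and the Cauchy–Schwarz inequality there are $m,M>0$ such that at each point of $Z$
$$\nabla^2\varphi\ge\operatorname{diag}(-M,m,\dots,m,-M)$$
in a suitable orthonormal basis whose last vector is parallel to $\nabla\varphi$. Put $c=\min_Z|\nabla\varphi|^2$, $C=2M/m$ and $\theta_k=\theta_k(C)$.

Choose $t_0<\min(0,\min_Z\varphi)$ and $k_1\ge0$ with $2^{k_1}\ge mL$. Starting at $t_0$, for $k=k_1,k_1+1,\dots$ in turn, let a function $q$ increase linearly from $2^k$ to $2^{k+1}$ on an interval of length
$$\frac{c\,\theta_k}{m(1+C)}.$$
If $\theta_k=0$, this step is a jump. Since $\sum\theta_k=\infty$, the intervals cover $[t_0,\infty)$, and only finitely many meet a bounded set. Put $\chi(t)=m^{-1}\int_0^tq$.

Let $x$ be an interior point of $Z$. Immediately to the right of $\varphi(x)$, the function $\chi$ equals a quadratic $\chi_0$ coming from a step $k$ with $\theta_k>0$. At $\varphi(x)$ we have $2^k\le m\chi_0'\le2^{k+1}$ and $c\chi_0''=2^k(1+C)/\theta_k$. As $\theta_k\le1$,
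$$\nabla^2(\chi_0\circ\varphi)(x)=\chi_0'\nabla^2\varphi+\chi_0''\,\nabla\varphi\otimes\nabla\varphi\ \ge\ 2^k\operatorname{diag}(-C,1,\dots,1,1/\theta_k)\in F.$$

Let $(p,A)$ be an upper Dini jet of $\chi\circ\varphi$ at $x$. Convexity of $\chi$ gives $\langle p,u\rangle\ge\chi_0'\langle\nabla\varphi,u\rangle$ for all $u$, so $p=\nabla(\chi_0\circ\varphi)(x)$. If $\langle\nabla\varphi(x),u\rangle>0$, then (1.1) gives
$$\langle Au,u\rangle\ge\langle\nabla^2(\chi_0\circ\varphi)(x)u,u\rangle.$$
By evenness and continuity this holds for all $u$. Hence $A\in F$. □

**Proof of Theorem 2.1.** (iii) ⇒ (ii). Choose $k_0$ with $\theta_k(C)+2^{-k}\le1$ for $k\ge k_0$. Put $\tau_k=(\theta_k(C)+2^{-k})^{-1}$ for $k\ge k_0$, and $\tau_k=1$ otherwise. Let $C'=2^{k_0}C$. Then $\sum1/\tau_k<\infty$ and
$$2^k\operatorname{diag}(-C',1,\dots,1,\tau_k)\notin F\quad\text{for all }k\ge0.\tag{2.4}$$
For $k\ge k_0$ this follows from the definition of $\theta_k(C)$. For $k<k_0$ the matrix lies below $2^{k_0}\operatorname{diag}(-C,1,\dots,1,\tau_{k_0})\notin F$.

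Choose a continuous function $T$ on $[0,\infty)$, equal to $1$ on $[0,1]$, such that on each interval $[2^{k-1},2^k]$, $k\ge1$,
$$s\le T(s)\le2^k\tau_k,$$
with equality on the right outside a set of length at most $1/2$. Then
$$R=\int_0^\infty\frac{ds}{T(s)}\le1+\sum_{k\ge1}\Big(\frac1{2\tau_k}+2^{-k}\Big)<\infty.$$
Let $\Psi(0)=0$ and let $\Psi'\colon[0,R)\to[0,\infty)$ be the inverse of $s\mapsto\int_0^s1/T$. Then $\Psi''=T(\Psi')$, and $\psi(z)=\Psi(|z|)$ equals $|z|^2/2$ for $|z|\le1$.

For $|z|>1$ choose $k\ge1$ with $s=\Psi'(|z|)\in[2^{k-1},2^k]$. The matrix $H=\nabla^2\psi(z)$ has the eigenvalue $s/|z|$, repeated $n-1$ times, and the eigenvalue $T(s)$. Hence
$$\lambda_1(H)\ge2^{k-1}/R,\qquad\lambda_{n-1}(H)\le2^k,\qquad\lambda_n(H)\le2^k\tau_k.$$
For $|z|\le1$ the same bounds hold with $k=0$. If $A\in F$ and $A\le H$, then invariance and (2.4) force $\lambda_1(A)>-C'2^k$. Thus $A\ge-2C'RH$.

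So $\psi$ is a barrier of radius $R$ with constant $\Lambda=2C'R$. The function $(r/R)^2\psi(Rz/r)$ has the same Hessians, and is a barrier of radius $r$ with the same constant. Lemma 2.2 now gives (ii), with $\eta=(4+4\Lambda)^{-n}$.

(ii) ⇒ (i). A function satisfying $(D_F)$ is $F$-subharmonic on every open set on which it is u.s.c. Apply Lemma 2.1 with $\omega(r)=Kr^2$.

*The characterization.* Sufficiency of $(D_F)$ follows from (i). Conversely, assume (ii), let $f$ be $F$-subharmonic, and let $(p,A)$ be an upper Dini jet at $x$. Put
$$f_t(w)=t^{-2}\big(f(x+tw)-f(x)-t\langle p,w\rangle\big),\qquad q(w)=\tfrac12\langle Aw,w\rangle.$$
The functions $f_t$ are $F$-subharmonic. Fix $\varepsilon>0$. By (1.1) and dominated convergence,
$$\big|B_2\cap\{f_t\ge q+\varepsilon/2\}\big|\to0\quad\text{as }t\downarrow0.$$
Choose $r<1$ so small that $Kr^2+|q(w)-q(u)|\le\varepsilon/2$ whenever $|u|=1$ and $|w-u|\le r$. If $f_t(u)\ge q(u)+\varepsilon$ for some unit vector $u$, then by (ii) the displayed measure is at least $\eta|B_r|$. So $f_t<q+\varepsilon$ on the unit sphere for all small $t$. A quadratic with Hessian $A+2\varepsilon I$ therefore touches $f$ from above at $x$. As $F$ is closed, $A\in F$.

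(i) ⇒ (iii). Suppose that (iii) fails. We construct the function described in the last assertion. Write points as $(x_1,x_2,z)$ with $z\in\mathbb R^{n-2}$, and let $X=\{|z|<1\}$. For $n=2$ the variable $z$ is absent. On $\{x_1>0\}$ use the coordinates
$$s=1/x_1,\qquad v=x_2/x_1^2-2.$$
For $j\ge1$ put
$$Z_j=\{j\le s\le j+2,\ |v|\le1,\ |z|\le1\},$$
$$\gamma_j=1-2e^{-3^j(s-j)}-v^2,\qquad\varphi_j=\gamma_j+\varepsilon_j|z|^2,\qquad0<\varepsilon_j<e^{-2\cdot3^j}.$$

The planar gradient $\nabla\gamma_j$ does not vanish, since $\partial\gamma_j/\partial s>0$. The vectors
$$\big(-2\varepsilon_j\langle z,\zeta\rangle\nabla\gamma_j/|\nabla\gamma_j|^2,\ \zeta\big),\qquad\zeta\in\mathbb R^{n-2},$$
are orthogonal to $\nabla\varphi_j$. On them the Hessian form of $\varphi_j$ equals $(2\varepsilon_j+O(\varepsilon_j^2))|\zeta|^2$, uniformly on $Z_j$ for fixed $j$. We take $\varepsilon_j$ so small that Lemma 2.3 applies to $\varphi_j$ and $Z_j$.

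On the faces $s=j$ and $|v|=1$ of $Z_j$ we have $\varphi_j<0$. On the face $s=j+2$,
$$\varphi_{j+1}-\varphi_j\ge\delta_j:=e^{-2\cdot3^j}\big(1-2e^{-3^j}\big)>0.$$
Use Lemma 2.3 successively to obtain $f_j=\chi_j\circ\varphi_j$ on $Z_j$, with constants $L_j$ satisfying
$$L_{j+1}\delta_j>\max\big\{j,\ \max\nolimits_{Z_j}f_j\big\}.\tag{2.5}$$
Choose $b\ge0$ with $bI\in F$ and let $f_0(x)=b|x|^2/2$. Define $f(x)$ as the largest of $f_0(x)$ and the numbers $f_j(x)$ with $x\in Z_j$.

The family $(Z_j)$ is locally finite outside $\Sigma=\{x_1=x_2=0\}$. Let $x\in X$ be a boundary point of $Z_j$. If $\varphi_j(x)<0$, then $f_j(x)<0\le f_0(x)$. Otherwise $s=j+2$ and $|v|<1$. In that case $x$ is interior to $Z_{j+1}$, and $f_{j+1}(x)>f_j(x)$ by (2.5).

Consequently, near each point of $X\setminus\Sigma$, the function $f$ is a maximum of finitely many functions that are defined near that point and satisfy $(D_F)$. An upper Dini jet of a maximum is an upper Dini jet of each member attaining it. So $(D_F)$ holds on $X\setminus\Sigma$. Moreover, since $\varphi_j$ is analytic and $\chi_j$ is piecewise quadratic, $t\mapsto f(x+tu)$ agrees for small $t\ge0$ with a function analytic at $0$.

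All the sets $Z_j$ lie in $\{0<x_1^2\le x_2\le3x_1^2\}$. A line through a point of $\Sigma$ avoids this set near that point, so $f=f_0$ on that part of the line. Thus $(D_F)$ holds on all of $X$, and the directional derivatives exist everywhere as claimed.

Finally, (2.5) gives $f>j$ at the point $s=j+2$, $v=0$, $z=0$. These points converge to the origin. □

**Example 2.1.** If $F$ is a cone, $\theta_k(C)$ does not depend on $k$. The test is then valid exactly when, for some $C$, no matrix $\operatorname{diag}(-C,1,\dots,1,\tau)$ with $\tau\ge1$ belongs to $F$. This gives the following cases.

- For $\lambda_1+\dots+\lambda_m\ge0$ it is valid if and only if $m\le n-1$.
- For the $m$-Hessian cone $\sigma_1\ge0,\dots,\sigma_m\ge0$ (see [18]), where $\sigma_i$ are the elementary symmetric functions of the eigenvalues, it is valid if and only if $m\ge2$. Indeed, $\sigma_2(-n,1,\dots,1,\tau)<0$ for $\tau\ge1$.
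- For $n\ge3$ it is valid for $\lambda_1+M\lambda_{n-1}\ge0$, however large $M>0$ is.
- It fails for $\lambda_1+\varepsilon\lambda_n\ge0$, however small $\varepsilon>0$ is.

**Example 2.2.** Let $F=\{\lambda_1\ge-g(\lambda_n)\}$, where $g\colon\mathbb R\to[0,\infty)$ is continuous and nondecreasing. Put $T(s)=\inf\{t\ge1:g(t)\ge s\}$, with $\inf\emptyset=\infty$. Then $\theta_k(C)=\min\{1,2^k/T(C2^k)\}$. By monotonicity, (iii) means that $\int_0^\infty ds/T(s)<\infty$. By Tonelli's theorem this is the condition
$$\int_1^\infty\frac{g(t)}{t^2}\,dt<\infty.$$
If $g(t)=t/(\log t)^\beta$ for large $t$, the test is valid exactly for $\beta>1$. Convexity is the case $g=0$.

Lemmas 2.1 and 2.2 also apply to equations involving the gradient.

**Corollary 2.1.** *Let $f$ be any real function on an open set $X\subset\mathbb R^n$. Suppose that for each $x\in X$ there is $(p,A)$ with $(1+|p|^2)\operatorname{tr}A=\langle Ap,p\rangle$ such that, for each fixed $u$,*
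$$f(x+tu)=f(x)+t\langle p,u\rangle+\tfrac12t^2\langle Au,u\rangle+o(t^2).$$
*Then $f$ is a real analytic solution of the minimal surface equation.*

**Proof.** Let $G=\{(p,A):(1+|p|^2)\operatorname{tr}A\ge\langle Ap,p\rangle\}$. Both $f$ and $-f$ are radially Hölder and satisfy $(D_G)$.

Take $\psi(z)=r-\sqrt{r^2-|z|^2}$. With $p=\nabla\psi(z)$, the Hessian $H$ of $\psi$ is a positive multiple of $I+p\otimes p$. So $(p,A)\in G$ means $\operatorname{tr}(H^{-1}A)\ge0$, and (2.3) holds with $\Lambda=n-1$. By Lemmas 2.2 and 2.1, both $f$ and $-f$ are u.s.c., hence $G$-subharmonic.

On a closed ball in $X$, let $h$ be the classical solution with the continuous boundary values of $f$ [6, Chapter 16]. It is analytic in the interior. Suppose that $f-h$ has a positive maximum. Choose a smaller concentric closed ball containing all maximizers in its interior. On it, for large $\mu$ and then small $\varepsilon>0$, no jet of $\tilde h=h-\varepsilon e^{\mu x_1}$ lies in $G$, while $f-\tilde h$ has an interior maximum. This is impossible. So $f\le h$, and likewise $-f\le-h$. □

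The corresponding statement for the Laplace equation is classically false. Let $\Phi$ be a nonconstant entire function bounded on every ray from the origin [13]. Then $\operatorname{Re}\,[\zeta^3(\Phi(1/\zeta)-\Phi(0))^3]$, extended by $0$ at $\zeta=0$, is a counterexample.

The category argument in Lemma 2.1 follows the pattern of the Looman–Menchoff theorem [15]. Lemma 2.2 uses the Alexandrov–Bakelman–Pucci method in the sliding form of Cabré [2] and Savin [16]. Its particular feature is a barrier of infinite boundary slope, which makes the estimate independent of any upper bound for $f$. Harvey, Lawson [9] characterized the strong maximum principle by an integral condition near the zero matrix. Condition (iii) is of a similar kind, but it concerns large matrices and decides a different property.

## 3. Characterization of pseudoconvex functions

In this section $\mathbf E$ is arbitrary, and $X$ is convex and radially open. Recall that $f$ is *pseudoconvex* if $f(y)<f(x)$ implies $f'_+(x;y-x)<0$. A point $x$ is *stationary* if $f'_+(x;u)\ge0$ for all $u$. It is a *radial local maximum (minimum)* if it is a local maximum (minimum) of $f$ on every line through it.

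We use two conditions:

$(Q)$  for every $x\in X$ and $u\in\mathbf E$, at least one of $v=u$, $v=-u$ satisfies either $f'_+(x;v)>0$, or $f'_+(x;v)=0$ and $f''_+(x;v)\ge0$;

$(S)$  every stationary point and every radial local maximum is a radial local minimum.

Condition $(Q)$ says that
$$\limsup_{t\to0}t^{-2}\big(f(x+tu)-f(x)\big)\ge0,$$
where $t$ takes both signs. For $f\in C^2$ it is the usual semidefiniteness of $\nabla^2f$ on $(\nabla f)^\perp$.

**Theorem 3.1.** *A radially Hölder function on a radially open convex subset of a real linear space is pseudoconvex if and only if it satisfies $(Q)$ and $(S)$.*

Condition $(S)$ does not pass to sections of $X$, so we first study $(Q)$ alone. We say that $f$ has the *triangle property* if, for all $a,b,d\in X$ and $c\in\mathbb R$, the inequality $f<c$ on $[a,b]\cup[b,d]$ implies $f<c$ on $[a,d]$.

**Lemma 3.1.** *An u.s.c. function satisfying $(Q)$ on an open convex subset of $\mathbb R^2$ has the triangle property. In particular, the components of each set $\{f<c\}$ are convex.*

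**Proof.** We may assume that $a,b,d$ are not collinear. Prolong the two sides slightly beyond $a$ and $d$ within $\{f<c\}$, and let $M<c$ be the maximum of $f$ on the prolonged sides. It suffices to prove $f\le M$ inside the enlarged triangle. Choose affine coordinates in which its third side is $[-1,1]\times\{0\}$ and $b=(0,1)$.

Suppose that $f(y)>M$ at an interior point $y$. Put $\varepsilon=y_2/3$ and
$$\psi(w)=\exp\big(\mu(2\varepsilon-w_2-\varepsilon w_1^2)\big).$$
For large $\mu$ we have $f-\psi\le M$ on the boundary of the triangle, while $f(y)-\psi(y)>M$. So $f-\psi$ has an interior maximum $x$. For $u=(1,-2\varepsilon x_1)$ and small $t$,
$$f(x+tu)-f(x)\le\psi(x)\big(e^{-\mu\varepsilon t^2}-1\big),$$
contrary to $(Q)$. The last assertion follows because open connected sets are polygonally connected. □

**Lemma 3.2.** *A radially Hölder function satisfying $(Q)$ on an open convex set $X\subset\mathbb R^2$ is u.s.c.*

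**Proof.** For $k\ge1$ and a nonempty open interval $J$ with rational endpoints, let
$$V=\{t(s,1):s\in J,\ 0<|t|<1/k\}.$$
Let $E_{k,J}$ be the set of $x\in X$ such that $x+V\subset X$ and
$$|f(x+w)-f(x)|\le\omega_k(|w_2|)\quad\text{for }w\in V.\tag{3.1}$$

These sets cover $X$. Indeed, fix $x$. For large $k$, consider the $s\in[-1,1]$ such that the inequality in (3.1) holds for $w=t(s,1)$, $0<|t|<1/k$. They form a closed set, because $f$ is continuous on horizontal lines. These closed sets cover $[-1,1]$, so one of them contains an interval.

Let $x_j\in E_{k,J}$ tend to $x\in X$, and let $w\in V$. As $V$ is open, $x+w\in x_j+V$ for large $j$. Hence
$$\limsup_j|f(x+w)-f(x_j)|\le\omega_k(|w_2|).$$
Letting $w\to0$ along a ray gives $f(x_j)\to f(x)$, and then $x\in E_{k,J}$. So $E_{k,J}$ is closed in $X$, and the restriction of $f$ to it is continuous.

Define $S$ as in the proof of Lemma 2.1 and suppose $S\neq\emptyset$. By Baire's theorem there is an open set $B\subset X$ with $\emptyset\ne S\cap B\subset E_{k,J}$ for some $k,J$. After a linear change of the first coordinate we may assume $J\supset[-1,1]$. We obtain a contradiction by proving that $f$ is u.s.c. at an arbitrary point of $S\cap B$, which we take as the origin.

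Let $c>f(0)$. Choose $0<h<1/(2k)$ so that $P=[-h,h]^2\subset B$ and $f(\sigma)+\omega_k(2h)<c$ for all $\sigma\in S\cap P$. By (3.1), $f<c$ on every vertical chord of $P$ that meets $S$, and also on the set $\{|w_1|\le|w_2|\le h\}$. We show that $f(y)<c$ for all $y\in(-h/2,h/2)^2$.

We may assume that the vertical chord through $y$ misses $S$ and, by symmetry, that $y_1>0$. Let $\alpha\in[0,y_1)$ be the largest abscissa below $y_1$ of a point of $S\cap P$. Choose $\beta\in(y_1,h/2)$ so that $D=(\alpha,\beta)\times(-h,h)$ misses $S$. By Lemma 3.1 the components of $D\cap\{f<c\}$ are open and convex. We call them cells. There are at most countably many of them.

Let $\sigma$ belong to the segment $\ell=\{\alpha\}\times[-h/2,h/2]$. Then $f(\sigma)<c$. For each $u$ with $u_1>0$, radial continuity places $\sigma+tu$ in a single cell for all small $t>0$. The directions leading in this way into a given cell $U$ form the open cone generated by $U-\sigma$ if $\sigma\in\overline U$, and the empty set otherwise. The half-plane $\{u_1>0\}$ is connected. So $\sigma$ belongs to the closure of exactly one cell.

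Thus the closed sets $\ell\cap\overline U$ form a countable partition of $\ell$. By Sierpiński's theorem, a compact interval has no partition into countably many closed sets of which two or more are nonempty. Hence a single cell $U$ has points of $\ell$ in its closure.

Each of the two segments $(\alpha,\beta)\times\{\pm h/2\}$ lies in a cell and has an endpoint on $\ell$. Both therefore lie in $U$. By convexity, $y\in U$. □

**Proof of Theorem 3.1.** *Necessity.* Let $f$ be pseudoconvex and $f(y)<f(x)$. We claim that $\varphi(t)=f(x+t(x-y))$ exceeds $\varphi(0)$ at arbitrarily small $t>0$.

Otherwise $f(y)<\varphi\le\varphi(0)$ on some interval $[0,\delta]$. The minimum of $\varphi$ there is attained at some $t_0>0$. At $x_0=x+t_0(x-y)$ we then have $f(y)<f(x_0)$ and $f'_+(x_0;y-x_0)\ge0$, a contradiction.

The claim gives $(Q)$, and shows that a radial local maximum is a global minimum. Stationary points are global minima by the definition of pseudoconvexity. Hence $(S)$ holds.

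*Sufficiency.* Every plane meets $X$ in a relatively open convex set. By Lemmas 3.2 and 3.1, $f$ has the triangle property.

We first prove that $f$ is quasiconvex. Suppose that
$$M=\max_{[a,b]}f>\max\{f(a),f(b)\},$$
and let $x$ be the maximizer on $[a,b]$ nearest to $a$. For any $u$ and small $|t|$ we have $f<M$ on $[a,a+tu]$ and on $[b,b+tu]$. Applying the triangle property twice, with each $c>M$, gives $f\le M$ on $[a+tu,b+tu]$. In particular $f(x+tu)\le f(x)$. So $x$ is a radial local maximum. It is not a radial local minimum, since $f<M$ on $[a,x)$. This contradicts $(S)$.

Now suppose that $f(y)<f(x)$ and $f'_+(x;y-x)\ge0$. We show that $x$ is stationary. If $f'_+(x;u)<0$, choose $\varepsilon>0$ with $y'=y-\varepsilon u\in X$ and $f(y')<f(x)$. We have
$$x+t(y-x)=ty'+(1-t)\Big(x+\frac{\varepsilon t}{1-t}u\Big).$$
Quasiconvexity then gives $f'_+(x;y-x)<0$, contrary to assumption.

By $(S)$, $x$ is a radial local minimum. Hence $f=f(x)$ on an initial part of $[x,y]$. Let $x^*\in(x,y)$ be the last point of this segment at which $f=f(x)$. The convex set $\{f\le f(x)\}$ contains $x$ and a neighbourhood of $y$ on every line through $y$. So it contains a neighbourhood of $x^*$ on every line through $x^*$. Thus $x^*$ is a radial local maximum. Since $f<f(x^*)$ on $(x^*,y]$, this again contradicts $(S)$. □

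**Example 3.1.** The pseudoconvex function $\min\{t,t^2\}$ on $\mathbb R$ escapes the sufficient conditions of [7], as noted in Example 4.1 there. It satisfies $(Q)$ and has neither stationary points nor local maxima, so Theorem 3.1 applies.

The function equal to $t$ for $t\le0$ and to $-t^4$ for $t>0$ satisfies $(Q)$, has no stationary point, and is not quasiconvex. So radial local maxima cannot be omitted from $(S)$.

Theorem 3.1 of [7] needs a condition on the values of $f$ along every direction in which both Dini derivatives vanish. Here values enter only at stationary points and radial local maxima, as in the smooth theory [4, 5]. Related conditions are due to Khanh, Phat [11] for $C^{1,1}$ functions and to Ivanov [10].

Barron, Goebel, Jensen [1] obtained quasiconvexity of u.s.c. functions on $\mathbb R^n$ from the viscosity form of $(Q)$ and the absence of local maxima. Lemma 3.1 is a variant of their result. The step from quasiconvexity to stationarity is of the kind used by Komlósi [12]. The new ingredient is Lemma 3.2, which supplies the semicontinuity that these arguments would otherwise have to assume.

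## 4. Final remarks

**Remark 4.1.** The Hölder hypothesis serves only to provide a countable family of moduli. The proofs work for any increasing sequence of continuous nondecreasing moduli $\omega_k$ vanishing at $0$, provided that for each $x$ and $u$ there is $k$ with $|f(x+tu)-f(x)|\le\omega_k(t)$ for small $t>0$.

This hypothesis, and the openness of $X$, are stronger than the standing assumptions of [7]. We do not know whether radial continuity alone suffices in Theorems 2.1 and 3.1.

**Remark 4.2.** Ginchev and Ivanov [7, Remark 4.1] asked for a characterization of all pseudoconvex functions by directional derivatives. Theorem 3.1 gives a local characterization for radially Hölder functions on radially open convex sets.

Condition $(S)$ cannot be expressed through the derivatives at the point in question. The functions $\pm e^{-1/t^2}$, extended by $0$ at the origin, have the same derivatives of all orders there, and only the first is pseudoconvex.

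**Remark 4.3.** Lemmas 2.1 and 2.2 use no invariance. They make $(D_G)$ a sufficient test, for radially Hölder functions, for every closed $G$ that has barriers of all radii with a common constant and with $\Psi(r/2)\to0$ as $r\downarrow0$. A necessary and sufficient criterion for constraints that are not invariant, or that depend on the gradient, is not obtained here.
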